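# Sharp Lower Bounds on the Limiting Pseudo Regret for Risk-Averse Multi-Armed Bandit

Claude

*Autonomous unpublished manuscript*

## Abstract

In the risk-averse multi-armed bandit of Xu, Haskell and Ye, the pseudo regret compares the risk of the observed cost sequence with the risk of the best arm. Their index policy is built to drive it to zero. A policy that mixes arms can drive it to a negative limit. We ask how negative this limit can be, for costs in $[0,M]$ and in the worst case over law-invariant risk measures. For $K$ arms and a coherent risk measure dominated by the conditional value-at-risk at level $\alpha$, the limiting risk can be reduced by at most the factor $\Gamma\in(1,K]$ that solves $(1-\alpha)(\Gamma-1)=\alpha(1-\Gamma/K)^K$. This is sharp for every $K$ and $\alpha$. In absolute terms, the sharp lower bound on the limiting pseudo regret is $-M/4$ for convex risk measures, and $-(0.1745\ldots)M$ for coherent risk measures with two arms. A policy that does not know the arms approaches each of these bounds on explicit instances.

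## 1 Introduction

In a multi-armed bandit (MAB), a player repeatedly selects one of $K$ arms and pays a random cost. When the criterion is the mean cost, no policy does better than the best arm. A risk-averse player instead applies a risk measure to the empirical distribution of all the costs paid. This criterion is nonlinear, so the best arm need not be the right target.

Sani et al. (2012) and Vakili and Zhao (2016) study such a criterion for mean-variance. Xu et al. (2018) formulate it for a general coherent risk measure, and state that minimizing their pseudo regret leads asymptotically to the arm of lowest risk. They propose an index policy, RA-LCB, and give upper bounds of order $\sqrt{\log n/n}$ for conditional value-at-risk (CVaR), mean-deviation (MD) and shortfall risk. Cassel et al. (2023) obtain order $\log n/n$ under smoothness and gap conditions, assuming that no mixture of arms beats the best arm.

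That assumption can fail. Acciaio and Svindland (2013) study when convex risk measures are concave in the distribution. The closest work to ours is Delage et al. (2019). They show that some risk measures, including mean-deviation measures, are not quasi-concave under mixing, so a random decision can beat every deterministic one. Delage and Saif (2022) bound the value of randomization in distributionally robust problems by a convex relaxation of the given problem. In bandits, Tatlı et al. (2025) show that mixtures can be optimal for non-monotone distortion riskmetrics. They, and Carrasco and Cholaquidis (2026), design policies that learn mixtures. To our knowledge, the largest possible gain over the best arm has not been determined for coherent or convex risk measures.

In this work, we prove sharp bounds on that gain for law-invariant risk measures and bounded nonnegative costs. They are lower bounds on the limiting pseudo regret of every policy, including policies that know the arms. The matching examples show that the statement of Xu et al. on the best arm fails for general coherent risk measures, and that the best arm can have almost $K$ times the attainable risk. If the risk measure is at most CVaR at level $0.95$, however, the ratio is below $2.53$ for any number of arms.

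Section 2 sets up the model and reduces the question to mixtures. Section 3 states the results, Section 4 proves them, and Section 5 concludes.

## 2 Risk-Averse MAB

There are $K\ge2$ arms. Arm $k$ produces i.i.d. costs distributed as $X_k\in[0,M]$, with distribution function $F_k$ and mean $\mu_k$, independently of the other arms. A policy $\varphi$ may be randomized and may depend on the horizon $n$. It pulls arm $k$ a total of $T_k(n)$ times, and $F_{\varphi,n}$ is the empirical distribution of its $n$ costs.

We write $\mu(F)$ for the mean of $F$. The distributions on $[0,M]$ form a compact space under $\|F-G\|_1=\int_0^M|F-G|\,dx$. Continuity always refers to this metric.

### 2.1 Risk-averse MAB formulation

**Definition.** A *convex risk measure* is a convex, monotone functional $\rho$ on the bounded random variables of a standard atomless probability space, with $\rho(0)=0$ and $\rho(X+c)=\rho(X)+c$. It is *coherent* if it is also positively homogeneous. We always require law invariance, so that $\rho(F)$ is defined.

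Let $\rho_k=\rho(F_k)$ and $\rho^*=\min_k\rho_k$. The pseudo regret of Xu et al. is
$$R_n(\varphi)=\mathbf E\,\rho(F_{\varphi,n})-\rho^*.$$

For $u\in[0,1)$ and $X\sim F$, CVaR has the following standard forms. The second is due to Rockafellar and Uryasev (2000).
$$C_u(F)=\frac1{1-u}\int_u^1F^{-1}(t)\,dt=\min_{\eta\ge0}\Big\{\eta+\frac{\mathbf E(X-\eta)_+}{1-u}\Big\}=\int_0^M\min\Big\{\frac{1-F(x)}{1-u},1\Big\}dx.\tag{1}$$
Thus $C_u(F)$ is nondecreasing in $u$. As a function of $F$, it is concave and $(1-u)^{-1}$-Lipschitz.

We use the following representation (Kusuoka, 2001; Jouini et al., 2006; Föllmer and Schied, 2016, Section 4.5). Every convex risk measure has the form
$$\rho(F)=\sup_{m\in\mathcal M}\Big\{\int C_u(F)\,m(du)-\beta(m)\Big\},\tag{2}$$
where $\mathcal M$ is a set of probability measures on $[0,1)$ and $\beta$ is real-valued. If $\rho$ is coherent, we can and do take $\beta=0$. By (2), $\rho$ is lower semicontinuous.

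**Definition.** For $\alpha\in(0,1)$, let $\mathcal R_\alpha$ be the class of coherent risk measures with $\rho\le C_\alpha$. Let $\mathcal R_1$ be the class of all coherent risk measures.

Suppose $\rho\in\mathcal R_\alpha$ with $\alpha<1$. Evaluate (2) at a cost that equals $M$ with probability $\varepsilon$ and $0$ otherwise. Dividing by $\varepsilon M$ and letting $\varepsilon\downarrow0$ gives
$$\int\frac{m(du)}{1-u}\le\frac1{1-\alpha}\qquad(m\in\mathcal M).\tag{3}$$
In particular, $\rho$ is $(1-\alpha)^{-1}$-Lipschitz.

### 2.2 Algorithm for the best mixture

For a probability vector $w$, put $F_w=\sum_kw_kF_k$, and let
$$r=\min_w\rho(F_w)\le\rho^*.$$
The following explore-then-commit scheme is standard; compare Tatlı et al. (2025).

**Algorithm 1.**

1. Pull each arm $\lceil\sqrt n\rceil$ times, stopping if the horizon is reached. Let $\widehat F_k$ be the empirical distributions.
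2. Let $\widehat w$ be the lexicographically first minimizer of $\rho(\sum_kw_k\widehat F_k)$.
3. In each remaining round, draw the arm independently from $\widehat w$.

**Proposition 1.** *Let $\rho$ be a bounded, nonnegative, lower semicontinuous function of distributions on $[0,M]$.*

*(a) Every policy satisfies $\liminf_nR_n\ge r-\rho^*$. If $\rho$ is $\Lambda$-Lipschitz, then $R_n\ge r-\rho^*-\Lambda M/(2\sqrt n)$ for all $n$.*

*(b) If $\rho$ is continuous, Algorithm 1 satisfies $R_n\to r-\rho^*$.*

*(c) If $\mathbf ET_k(n)/n\to1$ for some arm $k$, then $\liminf_nR_n\ge0$.*

The routine proof is in the appendix. RA-LCB is designed to satisfy the hypothesis of (c). For continuous $\rho$, the gap $\rho^*-r$ is therefore exactly the room for improvement in the limit.

## 3 Main results

### 3.1 Relative improvement

For $\alpha\in(0,1]$, let $\Gamma=\Gamma(K,\alpha)$ be the unique root in $(1,K]$ of
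$$(1-\alpha)(\Gamma-1)=\alpha\,(1-\Gamma/K)^K.\tag{4}$$

**Theorem 1.** *For every $\rho\in\mathcal R_\alpha$, all $K$ arms and every $w$,*
$$\sum_kw_k\rho_k\le\Gamma\,\rho(F_w).\tag{5}$$
*Hence every policy satisfies $\liminf_nR_n\ge-(1-1/\Gamma)\rho^*$. If $\alpha<1$, then for all $n$,*
$$R_n\ge-\Big(1-\frac1\Gamma\Big)\rho^*-\frac{M}{2(1-\alpha)\sqrt n}.$$
*For every $K$ and $\alpha$, there are continuous $\rho\in\mathcal R_\alpha$ and $K$ two-point arms with $\rho^*/r$ arbitrarily close to $\Gamma$.*

With $W$ the Lambert function, (4) gives
$$\Gamma(2,\alpha)=\frac2{1+\sqrt{1-\alpha}},\qquad\Gamma(K,1)=K,\qquad\sup_K\Gamma(K,\alpha)=1+W\Big(\frac{\alpha}{e(1-\alpha)}\Big)\quad(\alpha<1).$$

Even without a restriction on $\alpha$, a large ratio requires $\rho^*$ to be very small compared with $M$. Let $\Theta(K,L)$ be the supremum of $\rho^*/r$ over coherent risk measures and $K$-armed instances with $\rho^*=Me^{-L}$.

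**Theorem 2.** *As $L\to\infty$, uniformly in $K\ge2$,*
$$\Theta(K,L)=(1+o(1))\min\Big\{K,\frac L{\log L}\Big\}.$$
*The same holds if only continuous coherent risk measures are allowed.*

### 3.2 Absolute improvement

For $s\in[0,M]$, let
$$\psi(s)=\frac{s\sqrt{M-s}}{\sqrt{M-s}+2\sqrt s}.$$
Substituting $s=M/(1+z^2)$ shows that $\max\psi=c_0M$, where
$$c_0=\max_{z>0}\frac z{(1+z^2)(2+z)}=0.1745\ldots$$
The maximizer solves $z^3+z^2=1$, so the corresponding $s$ exceeds $M/2$.

**Theorem 3.** *(a) For every convex risk measure, all $K$ arms and every $w$, we have $\sum_kw_k\rho_k\le\rho(F_w)+M/4$. Hence every policy satisfies $\liminf_nR_n\ge-M/4$. There are continuous convex risk measures and two arms with $\rho^*-r$ arbitrarily close to $M/4$.*

*(b) If $\rho$ is coherent and $K=2$, then $\rho^*-r\le\psi(\rho^*)$. Hence every policy satisfies $\liminf_nR_n\ge-c_0M$. For each $s\in[M/2,M)$, there are continuous coherent risk measures and two arms with $(\rho^*,\rho^*-r)$ arbitrarily close to $(s,\psi(s))$. In particular, $c_0$ is sharp.*

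### 3.3 Mean-deviation risk

The MD risk is $\rho(X)=\mathbf EX+\gamma\|X-\mathbf EX\|_p$, where $\gamma>0$, $1\le p<\infty$, and $\|\cdot\|_p$ is the usual $L^p$ norm. It is continuous but need not be monotone, so we treat it separately. Let
$$c_p=\sup_Z\frac{\|Z-\mathbf EZ\|_p}{\|Z\|_p}\in[1,2],$$
where $Z$ ranges over bounded nonzero random variables. This constant was computed by Franchetti (1990). In particular, $c_1=2$ and $c_2=1$.

**Theorem 4.** *Under MD, $r\ge\rho^*/c_p$, and no smaller constant is valid for all $\gamma$. For each fixed $\gamma>0$, the equality $r=\rho^*$ holds on all instances if and only if $p=2$.*

The observation that mixing can help under MD is due to Delage et al. (2019).

### 3.4 Discussion

For CVaR, concavity gives $r=\rho^*$. The same holds for shortfall risk with an increasing loss $l$: if $\mathbf E\,l(X_k-\kappa)>0$ for every arm, then this inequality holds for every mixture. The best arm is thus the right asymptotic target for two of the three measures of Xu et al. It can be the wrong target for MD with $p\ne2$, and for a general coherent risk measure. This does not contradict their upper bounds, because the pseudo regret can be negative.

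Our lower bounds also give guarantees. If $\rho\in\mathcal R_\alpha$, any policy with $\limsup_nR_n\le0$ has limiting risk within the factor $\Gamma$ of every other policy. For $\alpha=0.95$, this factor is about $1.63$ for two arms and increases to about $2.52$ as $K\to\infty$.

Xu et al. assume a unique best arm. Any ties in our examples can be broken by slightly scaling down the costs of one best arm, which changes $r$ and $\rho^*$ by arbitrarily little.

## 4 Proofs of the main results

By Proposition 1, only the statements about mixtures need proof. Starred lemmas are proved in the appendix. In the examples, all probability not explicitly assigned is placed on the cost $0$. We use the convention $0/0=0$.

### 4.1 Relative improvement

**Step 1: An inequality for decreasing functions.**

**\*Lemma 1.** *Let $\delta\in[0,1]$, and let $f_1,\dots,f_K:[0,1]\to[0,1]$ be nonincreasing with $\int_0^1f_k\le\delta$. Then*
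$$\int_0^1\max_kf_k\le K\delta-(K-1)\delta^{K/(K-1)}.$$

**Step 2: Proof of (5).** Write $F=F_w$ and $\mu=\mu(F)$. If $\mu=0$, both sides vanish, so assume $\mu>0$.

Concavity and nonnegativity give $w_kC_u(F_k)\le C_u(F)$. By (2), $w_k\rho_k\le\rho(F)$. Summing over $k$ settles the case $\alpha=1$.

Now let $\alpha<1$. Put $A=\alpha/(1-\alpha)$ and $v=1-\Gamma/K$, so that (4) reads $Av^K=\Gamma-1$. For $u\in(0,1)$, define
$$D_u(G)=\mu(G)-\frac1u\int_0^uG^{-1}(t)\,dt=\frac{1-u}u\big(C_u(G)-\mu(G)\big).$$
The first form shows that $D_u(G)$ is nonincreasing in $u$ and lies in $[0,\mu(G)]$. The second shows that it is concave in $G$.

Choose any $m_1,\dots,m_K\in\mathcal M$, and define $\nu_k(du)=\frac u{1-u}m_k(du)$ on $(0,1)$. By (3), each $\nu_k$ has mass at most $A$. Moreover,
$$\int C_u(G)\,m_k(du)=\mu(G)+\int D_u(G)\,\nu_k(du).\tag{6}$$
Since this applies to every element of $\mathcal M$, the number $\delta=(\rho(F)-\mu)/(A\mu)$ lies in $[0,1]$.

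Let $\nu$ be the measure on $(0,1)$ with distribution function $u\mapsto\max_k\nu_k((0,u])$. The set $J_G(x)=\{u:D_u(G)>x\}$ is an initial interval of $(0,1)$. Therefore
$$\int D_u(G)\,\nu(du)=\int_0^{\mu(G)}\max_j\nu_j(J_G(x))\,dx\ge\int D_u(G)\,\nu_k(du)$$
for each $k$. Apply this with $G=F_k$, average over $k$, and use the concavity of $D_u$:
$$\sum_kw_k\int D_u(F_k)\,\nu_k(du)\le\int D_u(F)\,\nu(du)=A\mu\int_0^1\max_kf_k,\tag{7}$$
where $f_k(x)=\nu_k(J_F(\mu x))/A$.

Each $f_k$ is nonincreasing with values in $[0,1]$. By (6) with $G=F$, its integral is at most $\delta$. The AM–GM inequality gives $Kv\delta\le v^K+(K-1)\delta^{K/(K-1)}$, so Lemma 1 yields
$$\int_0^1\max_kf_k\le K(1-v)\delta+v^K=\Gamma\delta+v^K.$$
Combining this with (6) and (7),
$$\sum_kw_k\int C_u(F_k)\,m_k(du)\le\mu+\Gamma(\rho(F)-\mu)+(\Gamma-1)\mu=\Gamma\rho(F).$$
Taking the supremum over each $m_k$ proves (5).

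**Step 3: The extremal instances for Theorem 1.** Let $\alpha<1$ and $0<\varepsilon\le1-\alpha$. For $k=1,\dots,K$, put
$$q_k=\varepsilon^{K+1-k},\qquad a_k=Av^{k-1},\qquad y_k=v^{K-k},$$
and let $y_0=0$. Define
$$\rho(G)=\mu(G)+\max_ka_kD_{1-q_k}(G).$$
This is the maximum of the functionals $(1-\theta_k)\mu+\theta_kC_{1-q_k}$, with $\theta_k=a_kq_k/(1-q_k)\in[0,1]$. It is therefore coherent and continuous. Also $\rho\le\mu+AD_\alpha=C_\alpha$.

Let $\mu_k=1/(1+a_k)$, and let arm $k$ cost $\mu_k/q_k$ with probability $q_k$. A common rescaling puts all costs in $[0,M]$ without changing $\rho^*/r$, so we ignore the bound $M$. Since $D_{1-q_k}(F_k)=\mu_k$, every arm has risk at least $1$.

Take $w_k=(y_k-y_{k-1})/(Z\mu_k)$, with normalizing constant
$$Z=\sum_k(y_k-y_{k-1})(1+a_k)=1+Av^K+AK(1-v)v^{K-1}=\Gamma(1+Av^{K-1}).$$
Then $\mu(F_w)=1/Z$. Arms $j>k$ never cost more than $\varepsilon/q_k$. The first form of $D_u$, followed by the choice $\eta=\varepsilon/q_k$ in (1), gives
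$$D_{1-q_k}(F_w)\le q_kC_{1-q_k}(F_w)\le\varepsilon+\sum_{j\le k}w_j\mu_j=\varepsilon+\frac{y_k}Z.$$
Since $a_ky_k=Av^{K-1}$ for every $k$,
$$r\le\frac{1+Av^{K-1}}Z+A\varepsilon=\frac1\Gamma+A\varepsilon.$$
Letting $\varepsilon\downarrow0$ proves sharpness for $\alpha<1$. The case $\alpha=1$ follows because $\Gamma(K,\alpha)\to K$ as $\alpha\uparrow1$. This proves Theorem 1. ∎

**Step 4: The effect of the cost range.**

**Lemma 2.** *Let $\rho$ be coherent, $0<\sigma<M$ and $\lambda>1$. If $\lambda\log\lambda-\lambda+1>\log(M/\sigma)$, then $\rho^*\le\lambda(r+\sigma)$.*

*Proof.* Let $F=F_w$ attain $r$, and discard arms of weight zero. Put $\pi_k(x)=\mathbf E(X_k-x)_+$ and $\pi=\sum_kw_k\pi_k$.

Suppose the conclusion fails, and fix $k$. By (2), there is a level $u$ such that $C_u(F_k)>\lambda z$, where $z=C_u(F)+\sigma$. In particular, $[z,\lambda z]\subset[\sigma,M]$.

By (1), $\pi_k(x)\ge(1-u)(\lambda z-x)$ for $x\ge0$. The minimizer $\eta$ in (1) for $F$ lies in $[0,z]$, so $\pi(x)\le\pi(\eta)\le(1-u)z$ for $x\ge z$. Hence
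$$\int_\sigma^M\frac{\pi_k(x)}{\pi(x)}\frac{dx}x\ge\int_z^{\lambda z}\frac{\lambda z-x}z\frac{dx}x=\lambda\log\lambda-\lambda+1.$$
The $w$-average of the left side is at most $\log(M/\sigma)$, a contradiction. ∎

**Proof of Theorem 2.** Fix $\xi>0$. For all large $L$, independently of $K$, Lemma 2 applies with $\sigma=\rho^*/L$ and $\lambda=(1+\xi)L/\log L$. It gives $\rho^*/r\le\lambda/(1-\lambda/L)$. Theorem 1 gives $\rho^*/r\le K$. Together they prove the upper bound.

For the lower bound, put $s=Me^{-L}$ and $J=\min\{K,\lfloor L/\log L\rfloor\}$. Arm $k\le J$ costs $sL^{k-1}\le M$ with probability $\varepsilon^k$. Any further arms always cost $M$. Take the continuous coherent risk measure
$$\rho=\max_{k\le J}\big\{L^{1-k}C_{1-\varepsilon^k}+(1-L^{1-k})\mu\big\}.$$
Every arm has risk at least $s$, with equality for arm 1.

Let $F$ be the uniform mixture of the first $J$ arms. Then $\mu(F)\le\varepsilon M$, and the choice $\eta=sL^{k-2}$ in (1) gives
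$$C_{1-\varepsilon^k}(F)\le sL^{k-2}+sL^{k-1}/J+\varepsilon M.$$
Thus $r\le s(1/L+1/J)+\varepsilon M$. Letting $\varepsilon\downarrow0$ gives $\Theta(K,L)\ge J/(1+1/\log L)$. ∎

### 4.2 Absolute improvement

**Step 1: Proof of Theorem 3(a).** For $a>0$ and $x>y>0$,
$$\min\{x/a,1\}-\min\{y/a,1\}\le1-\frac yx\le\frac x{4y}.$$
The left side is nonpositive when $x\le y$. Put $S_k=1-F_k$ and $S=1-F_w$. If $w_k>0$, then $S_k$ vanishes wherever $S$ does. So (1) gives, for every $u$,
$$C_u(F_k)\le C_u(F_w)+\frac14\int_0^M\frac{S_k(x)}{S(x)}\,dx.$$
By (2), the same inequality holds with $\rho$ in place of $C_u$. Averaging over $k$ proves the bound.

For sharpness, take $\rho=\max\{\mu,\,C_{1-\varepsilon}-M/2\}$ with $\varepsilon\le1/2$. Arm 1 always costs $M/2$, and arm 2 costs $M$ with probability $\varepsilon$. Both have risk $M/2$. Their equal mixture has mean $M/4+\varepsilon M/2$ and $C_{1-\varepsilon}=3M/4$. Its risk is therefore $M/4+\varepsilon M/2$. ∎

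**Step 2: The gains of two arms occupy disjoint intervals.** Let $K=2$ and $F=F_w$, with $w_1,w_2>0$. Define
$$y_k(u)=C_u(F_k),\qquad d_k(u)=\frac{(C_u(F_k)-C_u(F))_+}{1-w_k}.$$
Since $C_u(F)\ge w_kC_u(F_k)$, we have $0\le d_k(u)\le y_k(u)\le M$. To a point $(y,d)$ we associate the interval $(y-d,y]$, which is empty if $d=0$.

**Lemma 3.** *For all $u,u'$, the intervals of $(y_1(u),d_1(u))$ and $(y_2(u'),d_2(u'))$ are disjoint.*

*Proof.* We may assume that both are nonempty and, by symmetry, that $u\le u'$. Concavity and monotonicity in the level give $C_{u'}(F)\ge w_1y_1(u)+w_2y_2(u')$. Hence $d_2(u')\le y_2(u')-y_1(u)$. ∎

**\*Lemma 4.** *Let $0<s<M$. For $k=1,2$, let $(s,h_k)$, with $h_k>0$, be a convex combination of two points $(y_k^\pm,d_k^\pm)$ satisfying*
$$0\le d_k^\pm\le y_k^\pm,\qquad y_k^-\le s\le y_k^+\le M.$$
*Suppose each interval for $k=1$ is disjoint from each interval for $k=2$. Then*
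$$\frac1{h_1}+\frac1{h_2}\ge\frac1s+\frac2{\sqrt{s(M-s)}}=\frac1{\psi(s)}.$$

**Step 3: Proof of Theorem 3(b).** We may assume $r<\rho^*$, so a minimizing $w$ has two positive entries. Fix $s\in(r,\rho^*)$. Choose $m_k\in\mathcal M$ with $s_k=\int y_k\,dm_k\ge s$. Since $\int C_u(F)\,m_k(du)\le r$,
$$\int d_k\,dm_k\ge\frac{s_k-r}{1-w_k}.$$

The mean of a bounded planar random vector lies in the convex hull of its values. Multiply the $m_k$-mean of $(y_k,d_k)$ by $s/s_k\le1$. This shows that the convex hull of
$$\{(0,0)\}\cup\{(y_k(u),d_k(u)):0\le u<1\}$$
contains a point $(s,h_k)$ with $h_k\ge(s-r)/(1-w_k)$.

By Carathéodory's theorem, this point lies in a possibly degenerate triangle with vertices in the set. Moving it vertically to the upper boundary makes it a convex combination of two vertices and does not decrease $h_k$. Lemmas 3 and 4 now give
$$\frac1{s-r}\ge\frac1{h_1}+\frac1{h_2}\ge\frac1{\psi(s)}.$$
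Letting $s\uparrow\rho^*$ proves the bound.

For sharpness, scale to $M=1$ and fix $s\in[1/2,1)$. Put
$$z=\sqrt{\frac{1-s}s}\le1,\qquad x=\frac1{1+z}\le s,\qquad\theta=\frac{1-s}{1-x}\le1.$$
Then $\psi(s)=sz/(2+z)$. Arm 1 costs $x$ with probability $\varepsilon$ and costs $1$ with probability $\varepsilon^3$. Arm 2 costs $1$ with probability $\varepsilon^2$. Take
$$\rho=\max\big\{\theta C_{1-\varepsilon}+(1-\theta)C_{1-\varepsilon^3},\ (1-s)\mu+sC_{1-\varepsilon^2}\big\}.$$
Both arms have risk at least $s$, and $\rho_1\to s$ as $\varepsilon\downarrow0$.

For $w_1=(1+z)/(2+z)$, the two terms of $\rho(F_w)$ converge to
$$\theta w_1x+1-\theta=s-\theta xw_2\qquad\text{and}\qquad s\big(x+w_2(1-x)\big)=s-sw_1(1-x).$$
Both equal $s-\psi(s)$. Together with the bound just proved, this gives $(\rho^*,\rho^*-r)\to(s,\psi(s))$. ∎

### 4.3 Mean-deviation risk measure

**Proof of Theorem 4.** Let $b=\mu(F_w)$. Jensen's inequality and the definition of $c_p$ give
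$$\Big(\sum_kw_k\mathbf E|X_k-b|^p\Big)^{1/p}\ge\sum_kw_k\|X_k-b\|_p\ge\frac1{c_p}\sum_kw_k\|X_k-\mu_k\|_p.$$
The means are nonnegative and $c_p\ge1$, so $r\ge\rho^*/c_p$. For $p=2$ this gives $r=\rho^*$.

For sharpness, take any nonzero $Z$ with $|Z|\le M/2$, and use the two arms $M/2\pm Z$. Then $\rho^*\ge\gamma\|Z-\mathbf EZ\|_p$, while the equal mixture has risk $M/2+\gamma\|Z\|_p$. Let $\gamma\to\infty$ and take the supremum over $Z$.

Finally, fix $\gamma>0$ and $p\ne2$. Let $Z$ equal $2$ with probability $1/3$ and $-1$ otherwise. Then $\mathbf EZ=0$ and $\kappa=\mathbf E[|Z|^{p-1}\operatorname{sgn}Z]\ne0$. After multiplying $Z$ by a suitable real number, $\|Z\|_p=1$ and $\kappa>0$.

For small $\varepsilon>0$, the arms
$$X_1=b-\gamma\varepsilon+(1+\varepsilon)Z,\qquad X_2=b+\gamma\varepsilon-(1-\varepsilon)Z$$
both have risk $b+\gamma$. Their equal mixture has mean $b$ and $p$th absolute central moment
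$$\tfrac12\mathbf E|(1+\varepsilon)Z-\gamma\varepsilon|^p+\tfrac12\mathbf E|(1-\varepsilon)Z-\gamma\varepsilon|^p=1-p\gamma\kappa\varepsilon+O(\varepsilon^2)<1.$$
Thus $r<\rho^*$. Taking $b$ large and then rescaling puts the costs in $[0,M]$. ∎

## 5 Concluding remarks

We have bounded how much any policy can gain over the best arm in the risk-averse MAB. For coherent risk measures, the worst-case relative gain is determined exactly for every number of arms and every dominating CVaR level. The worst-case absolute gain is determined exactly for convex risk measures, and for coherent risk measures with two arms.

We have not determined the absolute constant for coherent risk measures with three or more arms. Theorem 3 places it between $c_0=0.1745\ldots$ and $1/4$.

## Appendix

**Proof of Proposition 1.** Put $\bar w_k=T_k(n)/n$. For each $x$, the quantity $n(F_{\varphi,n}(x)-F_{\bar w}(x))$ is a sum of $n$ martingale differences, each of variance at most $1/4$. Hence
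$$\mathbf E\|F_{\varphi,n}-F_{\bar w}\|_1\le\frac M{2\sqrt n}.$$
This proves the Lipschitz statement.

In general, the open set $\{\rho>r-\varepsilon\}$ contains the compact set of mixtures, and so contains a uniform neighborhood of it. Thus it contains $F_{\varphi,n}$ with probability tending to one. Since $\rho\ge0$, (a) follows. Under the hypothesis of (c), $F_{\varphi,n}\to F_k$ in probability, and the same argument applies to the set $\{\rho>\rho_k-\varepsilon\}$.

For (b), $\rho$ is uniformly continuous by compactness. Each $\widehat F_k\to F_k$ in probability, so $\rho(F_{\widehat w})\to r$ in probability. Given $\widehat w$, the costs after exploration are i.i.d. from $F_{\widehat w}$. Therefore
$$\mathbf E\|F_{\varphi,n}-F_{\widehat w}\|_1\le\frac{MK\lceil\sqrt n\rceil}n+\frac M{2\sqrt n}\to0.$$
Uniform continuity and bounded convergence finish the proof. ∎

**Proof of Lemma 1.** The cases $\delta=0$ and $\delta=1$ are immediate. Otherwise, enlarge the functions so that every integral equals $\delta$.

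*Reduction to two steps.* Partition $[0,1]$ into measurable sets $E_k$ on which $f_k$ is maximal, and put $G_k(x)=|E_k\cap[0,x]|$. Let $U_k\in[0,1]$ be a random variable with survival function $f_k$ almost everywhere. Then $\mathbf EU_k=\delta$ and $\int_{E_k}f_k=\mathbf EG_k(U_k)$.

This expectation is at most the concave envelope of $G_k$ at $\delta$. Since $G_k$ is continuous, that value is attained by a law with mean $\delta$ on two points $x_k\le\delta\le y_k$. Replacing each $f_k$ by the survival function of this law does not decrease $\int\max_kf_k$. So we may assume
$$f_k=\mathbf 1_{[0,x_k)}+h_k\mathbf 1_{[x_k,y_k)},\qquad(1-h_k)x_k+h_ky_k=\delta.$$

*Reduction to rectangles.* Call $(\delta/y)\mathbf 1_{[0,y)}$ the rectangle of width $y\in[\delta,1]$. The maximum of rectangles of widths $y_1\le\dots\le y_j$ has integral
$$\delta\Big(j-\sum_{i=2}^j\frac{y_{i-1}}{y_i}\Big).\tag{8}$$

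Relabel so that $x_K$ is the largest $x_k$. For $k<K$, replace $f_k$ by the rectangle of width $y_k$. The maximum does not decrease, because $f_K=1$ on $[0,x_K)$ and $h_k\le\delta/y_k$.

Write $(x,y,h)$ for the parameters of $f_K$. If $h\in\{0,1\}$, then $f_K$ is already a rectangle. Otherwise, let $b(t)$ be the length of the set on which $\max_{k<K}f_k>t$. Then
$$\int_0^1\max_kf_k=\int_0^h\max\{y,b(t)\}\,dt+\int_h^1\max\{x,b(t)\}\,dt.$$
For fixed $h$, this is convex on the segment $(1-h)x+hy=\delta$, $0\le x\le y\le1$. We may therefore move to an endpoint, where $x=y$, $x=0$ or $y=1$. In the first two cases $f_K$ is a rectangle.

*All functions are rectangles.* The $K-1$ ratios in (8) have product at least $\delta$. By AM–GM their sum is at least $(K-1)\delta^{1/(K-1)}$, which proves the claim.

*The case $y=1$.* Now $x+h-xh=\delta$, so $x,h\le\delta$. Order the other widths as $y_1\le\dots\le y_{K-1}$. Put $p=\delta/y_1$ and $q=y_{K-1}$, both of which lie in $[\delta,1]$. The function $f_K$ adds exactly $x(1-p)+h(1-q)$ to (8) with $j=K-1$. Moreover,
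$$\begin{aligned}\delta(1-pq)-x(1-p)-h(1-q)&=(\delta-x)(1-p)+(\delta-h)(1-q)-\delta(1-p)(1-q)\\&\ge(1-p)(1-q)\Big(\frac{2\delta-x-h}{1-\delta}-\delta\Big)\ge0.\end{aligned}$$
The first inequality uses $1-p,\,1-q\le1-\delta$. The second uses $2\delta-x-h=\delta-xh\ge\delta-\delta^2$. Consequently,
$$\int_0^1\max_kf_k\le\delta\Big(K-pq-\sum_{i=2}^{K-1}\frac{y_{i-1}}{y_i}\Big).$$
The $K-1$ subtracted numbers have product $\delta$, and AM–GM again proves the claim. ∎

**Proof of Lemma 4.** Rescale so that $s=1$, and put $g=M-1$. We must show that $1/h_1+1/h_2\ge1+2/\sqrt g$.

If $d_k^-=0$, move that point to $(0,0)$. If $d_k^+=0$, move that point to $(M,0)$. Neither change lowers the height of the segment at abscissa $1$.

Now use the closed intervals $I_k^\pm=[y_k^\pm-d_k^\pm,\,y_k^\pm]$. Of any two intervals with different $k$, one lies weakly to the left of the other. The left end of $I_k^-$ is below $1$, and the right end of $I_j^+$ is at least $1$. So $I_k^-$ lies to the left of $I_j^+$ when $j\ne k$.

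Relabel so that $I_1^-$ lies to the left of $I_2^-$. Put $a=1-y_1^-$ and $b=1-y_2^-$. Then
$$0\le b\le a\le1,\qquad a>0,\qquad d_1^-\le1-a,\qquad d_2^-\le a-b.$$

*Case 1: $I_2^+$ lies to the left of $I_1^+$.* Both points for $k=2$ satisfy $d\le y-y_1^-$, so $h_2\le a$. Also $d_1^+\le y_1^+-1$. Hence both points for $k=1$ lie on or below the line through $(1-a,1-a)$ and $(M,g)$, which gives $h_1\le g/(a+g)$. Therefore
$$\frac1{h_1}+\frac1{h_2}\ge1+\frac ag+\frac1a\ge1+\frac2{\sqrt g}.$$

*Case 2: $I_1^+$ lies to the left of $I_2^+$.* Put $c=y_1^+-1\in[0,g]$. Then $d_1^+\le b+c$ and $d_2^+\le y_2^+-y_1^+$. Both points for $k=2$ lie on or below the line through $(1-b,a-b)$ and $(M,g-c)$. Linear interpolation gives
$$h_1\le\frac P{a+c},\qquad h_2\le\frac Q{b+g},\qquad\text{where }P=c+ab,\quad Q=ag-bc.$$
In particular, $P,Q>0$. Since $P\le g+b$,
$$\frac{a+c}P-\frac Q{gP}=\frac{c(g+b)}{gP}\ge\frac cg.$$
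Since $g+b\ge c$ and $Q\ge g(a-b)$,
$$\frac{b+g}Q-1-\frac PQ=\frac{(1-a)(g+b)-c(1-b)}Q\ge-\frac{c(a-b)}Q\ge-\frac cg.$$
Adding the last two inequalities,
$$\frac1{h_1}+\frac1{h_2}\ge1+\frac Q{gP}+\frac PQ\ge1+\frac2{\sqrt g}.\qquad∎$$
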